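# A (4/3 + ε)-Approximation for Path Decomposition with Given Routes, with Applications to Optical Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a problem that Anshelevich and Zhang drew from the design of optical networks. The input is a network and a set of demands, each with a specified simple route. The links must be partitioned into paths called *line systems*. A demand pays one unit for each section of its route that follows a line system, and the goal is to minimize the total payment. The best approximation ratio known so far is 2.

For every fixed $\varepsilon>0$ and every network topology, we give a deterministic polynomial-time $(4/3+\varepsilon)$-approximation. The ratio holds even for the number of switches between line systems, which is a more demanding measure. It also holds when line systems have a length limit. The algorithm runs a local search under auxiliary weights, which it adjusts by gradient steps.

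We also show that the problem is APX-hard when node degrees are at most 4. It was known to be polynomially solvable for degree 3 and NP-hard for degree 12. Finally, we answer a question of Anshelevich and Zhang by showing that their matching algorithm, followed by optimal cutting, has approximation ratio exactly 5/3.

## 1 Introduction

A common way to build a DWDM (*dense wavelength division multiplexing*) network is to group the installed fibers into paths known as *optical line systems*. A signal remains optical while it moves along one of these paths. To leave the path and continue elsewhere, it must undergo an O-E-O (*optical-electrical-optical*) conversion, which needs costly equipment for each signal. The designer therefore wants line systems that agree with the traffic as closely as possible. Anshelevich and Zhang [3] formulated this task as a path decomposition problem and gave a 2-approximation for the case in which the routes of the signals are known. In this paper we reduce the ratio to $4/3+\varepsilon$.

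**The Model.** We use the model of [3] with specified routing. The network is an undirected graph $G=(V,E)$, whose edges we call links. There are $K$ unit demands. Each is listed in the input together with its route, which is a simple path with at least one link. Several demands may have the same route.

A line system is a *trail*, that is, a walk that repeats no link. It is *proper* if no node occurs twice in its interior. A solution is a partition of $E$ into proper line systems. A demand incurs a *conversion* at each interior node of its route where its two links are not consecutive on a line system. The conversions split the route into *transparent sections*, and the *cost* of a solution is the total number of these sections. Thus

$$\text{cost}=K+\text{number of conversions}.$$

Since $K$ is fixed, an approximation ratio for the number of conversions implies the same ratio for the cost.

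Our main algorithm handles other restrictions on line systems as well. Call a family of undirected trails *hereditary* if it contains every single link and every subtrail of each of its members. The proper line systems form such a family.

**Our Results.** All of our results assume that simple routes are given.

- In Section 2 we present our main result, a deterministic $(4/3+\varepsilon)$-approximation for the number of conversions, and hence for the cost (Theorem 1). It applies to proper line systems, and more generally to any hereditary family with a polynomial-time membership test. The running time is polynomial for fixed $\varepsilon$, with an exponent of $2^{O(1/\varepsilon)}$.
- In Section 3.1 we consider a much faster algorithm for proper line systems proposed in [3]. It matches the links at each node and then cuts the resulting trails optimally. Its ratio for the cost was known to lie between 5/4 and 2, and it was left open whether the ratio is below 2. We show that it is exactly 5/3 (Theorem 2).
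- In Section 3.2 we show that minimizing the cost with proper line systems is APX-hard on networks of maximum degree 4 (Theorem 3). So unless P = NP, there is no approximation scheme, and the exact algorithm of [3] for degree 3 extends to no larger degree.

**Related Work.** For given routes, Anshelevich and Zhang [3] proved the ratio 2, polynomial solvability for maximum degree 3, and NP-hardness for maximum degree 12. We know of no later improvement of these results. They also showed that their matching lower bound can be a factor approaching 2 below the optimum. Our proofs avoid this obstacle by comparing directly with an optimal solution. When routes must be chosen as well, [3] gives a logarithmic approximation, and McGregor and Shepherd [10] prove nearly logarithmic hardness. We do not treat that version.

Our method uses several known ideas. Local search with exchanges of bounded size is standard in set packing [8, 4]. Guiding such a search by modified weights is known as non-oblivious local search, of which Berman's squared weights [6] are a well-known example. See [11] for recent progress, and [1] for weights that are rescaled by the fractional mass of conflicting sets. Those results bound the weight that is kept, while we must bound the weight that is lost. We find small exchanges by a shifting argument in the style of Baker [5]. Our outer loop follows the round-or-cut principle [7], in which a fractional point either yields a good solution or is separated from the optimum. We implement it by projected gradient steps, with the usual analysis [12].

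## 2 Designing Line Systems by Reweighted Local Search

Throughout this section we fix a hereditary family of allowed line systems with a polynomial-time membership test.

### 2.1 Transitions

A *port* is a pair $(e,v)$ in which $v$ is an endpoint of the link $e$. A *transition* is a set of two ports at the same node. Two distinct transitions $s$ and $t$ *conflict*, written $s\sim t$, if they share a port. In that case they share exactly one.

A *configuration* is a set of transitions without conflicts. Joining links along the transitions of a configuration partitions $E$ into closed loops and trails. Each trail has two unused ports, which we call its *end ports*. The configuration is *feasible* if it produces no closed loop and all of its trails are allowed. Feasible configurations correspond to solutions, and every subset of a feasible configuration is feasible.

The weight $w_t$ of a transition $t$ is the number of demands whose routes use it. Transitions of weight zero can be dropped from a solution at no cost. We therefore consider only subsets of the set $T$ of transitions of positive weight, and we assume $T\ne\emptyset$. For a vector $y$ indexed by $T$ we write $y(A)=\sum_{t\in A}y_t$. Let $W=w(T)$, which is at most $K|V|$. The number of conversions of a feasible configuration $A$ is

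$$c(A)=w(T\setminus A)=W-w(A).$$

### 2.2 A Bound for Local Optima

Fix an integer $r\ge4$ and a number $\eta>0$, and let $k=r4^r$. Given nonnegative weights $u$ on $T$, we start from $A=\emptyset$. As long as there is a feasible $A'$ with $|A\triangle A'|\le k$ and $u(A')>u(A)+\eta$, we replace $A$ by $A'$. We call this procedure LOCAL SWAP. It makes at most $u(T)/\eta$ replacements, and each can be found by testing $O(|T|^k)$ sets.

Our analysis uses the following partition lemma, which is proved in the Appendix.

**Lemma 1.** *Let $H$ be a loopless multigraph of maximum degree at most 4 with nonnegative edge weights $u$. Let $F$ be a set of edges that can be oriented so that every out-degree is at most 1. Then the vertices of $H$ can be partitioned into parts of size at most $k/3$ so that the edges inside parts have total weight at least $(1-2/r)\,u(F)$.*

The next lemma says that, up to a small error, a local optimum can fall behind another solution only at ports where the two conflict. Each conflict accounts for at most half of the smaller weight.

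**Lemma 2.** *Let $A$ be the output of* LOCAL SWAP *with weights $u$, and let $O$ be any feasible configuration. Then*

$$u(O)-u(A)\le\mu+\frac8r\,u(A\setminus O)+2\eta|E|,\qquad\text{where}\quad \mu=\frac12\sum_{s\in A,\ t\in O,\ s\sim t}\min(u_s,u_t).$$

*Proof.* Call the trails of $A\cap O$ *pieces*. Both ports of a transition in $A\triangle O$ are end ports of pieces. They belong to different pieces, because neither $A$ nor $O$ has a closed loop. So $A\triangle O$ is the edge set of a loopless multigraph $H$ whose vertices are the pieces. An end port lies in at most one transition of $A\setminus O$ and at most one of $O\setminus A$. Hence $H$ has maximum degree at most 4.

We first find a heavy edge set to which Lemma 1 applies. For an end port $h$, let $a_h$ and $o_h$ be the $u$-weights of the transitions of $A\setminus O$ and $O\setminus A$ that contain $h$, with value 0 if there is none. Then $\sum_h(a_h+o_h)=2u(A\triangle O)$. If $s\in A$ conflicts with $t\in O$, then $s\notin O$ and $t\notin A$, so $\sum_h\min(a_h,o_h)=2\mu$. It follows that

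$$\sum_h\max(a_h,o_h)=2\bigl(u(A\triangle O)-\mu\bigr).$$

Let each end port that lies in an edge of $H$ choose a heaviest such edge. Form a bipartite graph between the pieces and the edges of $H$, joining each piece to the edges chosen by its end ports. Give each such pair the weight of the chosen edge. This graph has maximum degree at most 2, since a piece has two end ports and a transition has two ports. It is therefore the union of two matchings. The heavier one assigns a set $F$ of edges of $H$ to distinct endpoints, and

$$u(F)\ge u(A\triangle O)-\mu.$$

Orient each edge of $F$ away from its assigned endpoint, and apply Lemma 1. The set $I$ of edges of $H$ inside the resulting parts satisfies

$$u(I)\ge(1-2/r)\bigl(u(A\triangle O)-\mu\bigr).\tag{1}$$

Each part $S$ defines an exchange. Remove from $A$ the transitions of $A\setminus O$ with at least one endpoint in $S$, and add those of $O\setminus A$ with both endpoints in $S$. Call the result $A_S$. No transition of $A_S$ joins a piece in $S$ to a piece outside $S$. On the links of $S$ it uses only transitions of $O$, and on the other links it uses only transitions of $A$. So $A_S$ is a configuration, and each of its components is a subtrail of a trail of $O$ or of $A$. Thus $A_S$ is feasible. We removed at most $2|S|$ transitions and added at most $|S|$, so $|A\triangle A_S|\le k$. Hence $u(A_S)-u(A)\le\eta$.

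Sum this inequality over the parts, of which there are at most $|E|$. A transition of $O\setminus A$ is added once if it is in $I$, and never otherwise. A transition of $A\setminus O$ is removed once if it is in $I$, and twice otherwise. We obtain

$$u(I)\le2u(A\setminus O)+\eta|E|.\tag{2}$$

For $r\ge4$ we have $(1-2/r)^{-1}\le1+4/r\le2$. So (1) and (2) give

$$u(A\triangle O)-\mu\le(2+8/r)\,u(A\setminus O)+2\eta|E|.$$

The lemma follows because $u(A\triangle O)-2u(A\setminus O)=u(O)-u(A)$. □

### 2.3 Choosing the Weights

Each transition of $A\setminus O$ conflicts with at most two transitions of $O$, so $\mu\le u(A\setminus O)$. With $u=w$, this estimate leads only to a ratio of about 2. To do better, we guess how likely each transition is to belong to the optimum, and we discount the weights in advance by the value of $\mu$ that the guess predicts.

A guess is a point of the polytope

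$$X=\Bigl\{x\in\mathbb R^T:\ x\ge0,\ \ \sum_{t\ni h}x_t\le1\text{ for every port }h\Bigr\}.$$

This polytope contains the indicator vector of every configuration. For $x\in X$ we seek weights $u$ such that

$$u_s+\frac12\sum_{t\sim s}x_t\min(u_s,u_t)=w_s\qquad\text{for all }s\in T.\tag{3}$$

To find them, we raise all coordinates of $u$ from zero at the same rate. We freeze $u_s$ when the left side of its equation reaches $w_s$. We call this procedure LEVEL FILL. It has the two properties stated in Lemmas 3 and 4.

**Lemma 3.** *For rational $x\in X$,* LEVEL FILL *finds in polynomial time a solution of (3) with $0\le u\le w$.*

*Proof.* While $s$ is not frozen, the left side of its equation grows continuously from zero and is at least $u_s$. So $s$ freezes at a level of at most $w_s$. From then on $\min(u_s,u_t)$ is constant for every $t$, because either $t$ is already frozen or $u_t\ge u_s$. The equation for $s$ therefore remains true.

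If $Z$ is the current set of frozen transitions, the next one freezes at the level

$$\min_{s\notin Z}\ \frac{w_s-\frac12\sum_{t\sim s,\ t\in Z}x_tu_t}{1+\frac12\sum_{t\sim s,\ t\notin Z}x_t}.$$

There are at most $|T|$ such steps. In the order of freezing, the values $u_s$ solve a triangular linear system whose coefficients have polynomial bit length. So they too have polynomial bit length. □

The constant 4/3 comes from the following bound on the total discount.

**Lemma 4.** *If $x\in X$ and $u\ge0$ satisfy (3), then $u\cdot x\ge\frac43\,w\cdot x-\frac13W$.*

*Proof.* We must show that $D=3\,u\cdot x-\sum_s(4x_s-1)w_s$ is nonnegative. Substituting (3) gives

$$D=\sum_s(1-x_s)u_s-\frac12\sum_s\sum_{t\sim s}(4x_s-1)\,x_t\min(u_s,u_t).$$

For a set $S$ of transitions with a common port, define

$$\Phi(S)=\sum_{s\in S}(1-x_s)-\sum_{s\in S}\ \sum_{t\in S\setminus\{s\}}(4x_s-1)\,x_t.$$

Every transition has two ports, and every conflicting pair has exactly one common port. Therefore, summing over all ports $h$,

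$$D=\frac12\sum_h\int_0^\infty\Phi\bigl(\{t\ni h:\ u_t>\lambda\}\bigr)\,d\lambda.$$

It suffices to show that $\Phi(S)\ge0$. Let $j=|S|$ and $\sigma=x(S)$, so that $0\le\sigma\le1$. Expanding the definition gives

$$\Phi(S)=j+(j-2)\sigma-4\Bigl(\sigma^2-\sum_{s\in S}x_s^2\Bigr).$$

This equals 0 when $j=0$, and $1-\sigma$ when $j=1$. For $j\ge2$ we use $\sum_{s\in S}x_s^2\ge\sigma^2/j$ and get

$$\Phi(S)\ge j-4\Bigl(1-\frac1j\Bigr)=\frac{(j-2)^2}{j}\ge0.\qquad\square$$

### 2.4 A (4/3 + ε)-Approximation

Given $x\in X$, let $u$ be the output of LEVEL FILL, and let $A$ be the output of LOCAL SWAP with weights $u$. Define a vector $g\in\mathbb R^T$ by

$$g_t=\frac43w_t-u_t+\frac12\sum_{s\in A,\ s\sim t}\min(u_s,u_t).\tag{4}$$

The sum has at most two terms. Hence $0\le g_t\le\frac43w_t$, and the Euclidean norm of $g$ is at most $2W$. We now show that if $A$ is a poor solution, then $g$ points from $x$ toward the optimum.

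**Lemma 5.** *For every feasible configuration $O$, with indicator vector $\mathbf 1_O$,*

$$g\cdot(\mathbf 1_O-x)\ \ge\ c(A)-\Bigl(\frac43+\frac8r\Bigr)c(O)-2\eta|E|.$$

*Proof.* By (3) and Lemma 4,

$$g\cdot x=\frac43\,w\cdot x-u\cdot x+\sum_{s\in A}(w_s-u_s)\ \le\ \frac13W+w(A)-u(A).$$

We have $u(A\setminus O)\le w(T\setminus O)=c(O)$. So Lemma 2 gives

$$g\cdot\mathbf 1_O=\frac43w(O)-u(O)+\mu\ \ge\ \frac43w(O)-u(A)-\frac8r\,c(O)-2\eta|E|.$$

Subtract the first inequality from the second. The terms $u(A)$ cancel, and $\frac43w(O)-\frac13W-w(A)=c(A)-\frac43c(O)$. □

**The Algorithm.** We may assume that $\varepsilon$ is rational and $0<\varepsilon\le1$. Set

$$r=\Bigl\lceil\frac{16}{\varepsilon}\Bigr\rceil,\qquad\eta=\frac{\varepsilon}{8|E|},\qquad\gamma=\frac\varepsilon4,\qquad\theta=\frac{\gamma}{4W^2},\qquad\delta=\frac{\gamma^2}{8W^2}.$$

Starting from $x=0$, we perform $\lfloor|T|/\delta\rfloor+1$ rounds of the following steps.

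1. Compute $u$ from $x$ by LEVEL FILL.
2. Compute $A$ by LOCAL SWAP with weights $u$, and compute $g$ by (4).
3. Find the point of $X$ nearest to $x+\theta g$. Round each of its coordinates down to a multiple of $\delta/(2|T|)$, and take the result as the new $x$.

Rounding down keeps $x$ in $X$. At the end we return the configuration with the fewest conversions among those found in Step 2. We call this algorithm REWEIGHT.

**Theorem 1.** *Suppose simple routes are given, and fix $\varepsilon>0$. On any network,* REWEIGHT *finds proper line systems in deterministic polynomial time whose number of conversions and whose cost are both at most $4/3+\varepsilon$ times the optimum. The same holds with the proper line systems replaced by any hereditary family that has a polynomial-time membership test.*

*Proof.* Let $O$ be an optimal feasible configuration. Suppose that $c(A)>(4/3+\varepsilon)\,c(O)$ in every round. Our parameters satisfy $8/r\le\varepsilon/2$ and $2\eta|E|=\varepsilon/4$. If $c(O)\ge1$, the right side in Lemma 5 is at least $\varepsilon/2-\varepsilon/4=\gamma$. If $c(O)=0$, then $c(A)\ge1$, and the right side is at least $1-\varepsilon/4\ge\gamma$. So in every round $g\cdot(\mathbf 1_O-x)\ge\gamma$, and

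$$\|x+\theta g-\mathbf 1_O\|^2\le\|x-\mathbf 1_O\|^2-2\theta\gamma+4\theta^2W^2=\|x-\mathbf 1_O\|^2-2\delta.$$

The set $X$ is convex and contains $\mathbf 1_O$, so projecting onto $X$ does not increase the distance to $\mathbf 1_O$. All coordinates then lie in $[0,1]$, so rounding increases the squared distance by at most $|T|\cdot2\cdot\delta/(2|T|)=\delta$. Each round therefore reduces $\|x-\mathbf 1_O\|^2$ by at least $\delta$. This quantity starts at $|O|\le|T|$, and so it would end below zero, a contradiction.

Hence the returned configuration satisfies $c(A)\le(4/3+\varepsilon)\,c(O)$. This implies $K+c(A)\le(4/3+\varepsilon)(K+c(O))$.

It remains to bound the running time. There are $O(|T|W^2/\varepsilon^2)$ rounds, and $W\le K|V|$. The rounding keeps the bit length of $x$ polynomial, so Step 1 takes polynomial time by Lemma 3. Step 2 makes at most $W/\eta$ replacements, each found by $O(|T|^k)$ feasibility tests, where $k=2^{O(1/\varepsilon)}$. The projection in Step 3 minimizes a convex quadratic function subject to explicit linear inequalities, all with rational coefficients. Such a program can be solved exactly in polynomial time [9]. □

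## 3 Optimal Cutting and Networks of Low Degree

In this section the allowed line systems are the proper ones, and ratios refer to the cost $K+c(A)$.

### 3.1 The Ratio of Optimal Cutting

The algorithm MAX THRU of [3] computes a maximum weight matching of the ports at each node. The result is a configuration $M$ of maximum weight, which need not be feasible. To *cut $M$ optimally* is to find a heaviest feasible subset of $M$. This takes polynomial time [3]. For instance, one can use dynamic programming along each trail, and try every position for the first cut of a closed loop.

**Theorem 2.** *For given simple routes,* MAX THRU *followed by optimal cutting is a 5/3-approximation for the cost. It achieves no smaller constant ratio, even on networks of maximum degree 4.*

*Proof.* Let $O$ be an optimal feasible configuration. Put

$$a=w(M\setminus O),\qquad b=w(O\setminus M),\qquad Z=T\setminus(M\cup O),\qquad R=K+w(Z).$$

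Then $b\le a$, because $M$ has maximum weight. The optimal cost is $R+a$, and the feasible configuration $M\cap O$ has cost $R+a+b$. We improve $M\cap O$ by restoring some transitions of $M\setminus O$.

Call the trails of $M\cap O$ pieces. Both ports of a transition $t\in M\setminus O$ are end ports of pieces. We say that $t$ is *safe* if it joins two different pieces into a simple path. We claim that the unsafe transitions of $M\setminus O$ have total weight at most $2R$.

Call a pair $(d,h)$ an *exit* if $d$ is a demand and $h$ is a port at which the route of $d$ either ends or uses a transition of $Z$. There are exactly $2R$ exits. Let $t$ be unsafe, and let $d$ be a demand that uses $t$. Follow the route of $d$ away from $t$ in both directions. If it traversed the entire adjacent piece in both directions, then $t$ would be safe, since the route is simple. So in some direction the route follows the piece until it reaches a port $h$ that lies in a transition of $M\cap O$ which $d$ does not use. Every other transition of $T$ that contains $h$ is in $Z$. Thus $(d,h)$ is an exit. This exit determines $t$, because $t$ is the first transition outside $M\cap O$ that we meet when we walk back along the route from $h$. Distinct pairs $(d,t)$ therefore give distinct exits, and the claim follows.

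The safe transitions have weight at least $a-2R$. They form a loopless multigraph of maximum degree at most 2 on the pieces, so they can be split into three matchings. Adding the heaviest matching to $M\cap O$ gives a feasible subset of $M$. Its cost is at most

$$R+a+b-\frac{a-2R}{3}=\frac53R+\frac23a+b\le\frac53(R+a).$$

Optimal cutting does at least as well. The Appendix gives instances of maximum degree 4 on which the ratio tends to 5/3. □

### 3.2 Networks of Node Degree 4

In a network of maximum degree 3, a trail cannot contain a node twice in its interior, so closed loops are the only obstacle to feasibility. The exact algorithm of [3] relies on this. A node of degree 4 lets two heavily used paths cross, and this prevents them from lying on the same line system. Such constraints are enough to encode the independent set problem.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm approximates the minimum cost of proper line systems within a factor $1+\varepsilon_0$. This holds for given simple routes on networks of maximum degree 4.*

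The reduction is in the Appendix.

## 4 Variations and Open Problems

**Line Systems of Bounded Length.** Anshelevich and Zhang asked whether good algorithms survive a limit on the length of a line system. Suppose links have nonnegative lengths and no single link exceeds the limit. The proper line systems within the limit form a hereditary family, so for given routes Theorem 1 yields a $(4/3+\varepsilon)$-approximation. The same is true if we bound the number of interior nodes of a line system, or if we allow it to repeat nodes.

**Large Demands.** Theorem 1 remains true when the number of demands on each route is written in binary. Its proof works for arbitrary positive integer weights, in time polynomial in the input size and $W$, so it is enough to scale the weights.

Let $N=|T|$ and $\varepsilon\le1/2$. If $T$ is itself feasible, we return it. Otherwise we try each possible value of the largest weight $\beta$ outside an optimal configuration $O$, and keep the best result. For the correct value, $\beta\le c(O)\le N\beta$. Put $\lambda=\varepsilon\beta/N$ and run REWEIGHT with the polynomially bounded weights $w'_t=\lceil\min(w_t,3N\beta)/\lambda\rceil$. Since $\lambda w'(T\setminus O)\le(1+\varepsilon)c(O)$, the output $A$ satisfies

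$$\lambda w'(T\setminus A)\le(4/3+\varepsilon)(1+\varepsilon)\,c(O)<3N\beta.$$

So $A$ omits no transition of weight $3N\beta$ or more, and hence $c(A)\le\lambda w'(T\setminus A)$. Rescaling $\varepsilon$ gives the claim.

**Remaining Gaps.** Our hardness constant is close to 1, and we do not know whether a ratio below 4/3 is achievable. The estimate in Lemma 4 is tight at a port with two transitions of value 1/2, which suggests studying that case first. The running time of REWEIGHT is impractical for small $\varepsilon$. It would be useful to reach the same ratio with an exponent that does not depend on $\varepsilon$.

## Appendix

**Proof of Lemma 1.** Consider the spanning subgraph of $H$ with edge set $F$. Because of the orientation, no component has more edges than vertices, so each component contains at most one cycle. Delete a lightest edge from every cycle with more than $r$ edges. The cycles are disjoint, so we lose weight at most $u(F)/r$.

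In each component choose a root set. This is the vertex set of the cycle if one remains, and a single arbitrary vertex otherwise. A root set has at most $r$ vertices. Every remaining edge that is not on a cycle joins vertices at distances $j-1$ and $j$ from the root set, for some $j\ge1$. Call $j$ the level of the edge. For some $i\in\{1,\dots,r\}$, the edges whose level is congruent to $i$ modulo $r$ have weight at most $u(F)/r$. Delete these edges too, and take the resulting components as the parts.

All vertices of a part lie within distance $r-1$ of a root set or of a single vertex. So a part has at most $r(1+4+\dots+4^{r-1})\le r4^r/3=k/3$ vertices. The edges that were not deleted lie inside parts and have weight at least $(1-2/r)\,u(F)$. □

**Lower bound for Theorem 2.** Let $m$ be even and let $L$ be a positive integer. Take two paths $P$ and $Q$ that have in common only the interior nodes $v_1,\dots,v_m$, which both visit in this order. These nodes divide the paths into segments $P_0,\dots,P_m$ and $Q_0,\dots,Q_m$. Each segment has six links, and we number its nodes from 0 to 6 along the path. For each $i=1,\dots,m$, identify node 4 of $P_{i-1}$ with node 2 of $Q_i$, and identify node 4 of $Q_{i-1}$ with node 2 of $P_i$. Both paths remain simple, and the maximum degree is 4.

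Route $L$ demands along $P$ and $L$ demands along $Q$. For each odd $i<m$, route $L+1$ demands along the simple path formed by the last link of $P_{i-1}$, all of $Q_i$, and the first link of $P_{i+1}$. Do the same with the roles of $P$ and $Q$ exchanged. Then $K=2L+m(L+1)$. The solution whose line systems are $P$ and $Q$ has $2m(L+1)$ conversions.

At each $v_i$, the two transitions that change paths have weight $L+1$, and the two that stay on a path have weight $L$. MAX THRU takes the former, which causes $2mL$ conversions in total. At all other nodes it takes every transition of positive weight.

Now consider the five chosen transitions at nodes 4 and 5 of $P_{i-1}$, from $P_{i-1}$ to $Q_i$ at $v_i$, and at nodes 1 and 2 of $Q_i$. They are consecutive on a trail, and the first and last are at the same node. So one of them must be cut, at a cost of at least $L$. The same holds with $P$ and $Q$ exchanged. These $2m$ sets of five transitions are disjoint, so cutting adds at least $2mL$ conversions. The ratio is therefore at least

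$$\frac{2L+m(5L+1)}{2L+3m(L+1)},$$

which tends to 5/3 as $m$ and $L$ grow. □

**Proof of Theorem 3.** We use the following result.

**Theorem (Alimonti and Kann [2]).** *Maximum independent set is APX-complete on cubic graphs. In particular, there is a constant $\xi>0$ such that, unless P = NP, no polynomial-time algorithm finds in every cubic graph an independent set of at least $1-\xi$ times the maximum size.*

Let $\Gamma$ be a simple cubic graph with $n$ vertices and independence number $\alpha$. Then $\alpha\ge n/4$. Subdivide every edge twice to obtain a graph $\Gamma'$ with $4n$ vertices, $9n/2$ edges, and girth at least 9.

An independent set of $\Gamma$ extends to one of $\Gamma'$ by adding one subdividing vertex on each of the $3n/2$ original edges. Conversely, let $I$ be independent in $\Gamma'$. Keep its original vertices, and discard one endpoint of every original edge that has both endpoints in $I$. Such an edge has no subdividing vertex in $I$, and any other edge has at most one. So we obtain an independent set of $\Gamma$ of size at least $|I|-3n/2$. In particular, $\Gamma'$ has independence number $\alpha+3n/2$.

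*Blocks.* For each original vertex $v$, choose two of its edges in $\Gamma'$. They form a path $p,v,q$, which we call a *long block*. Each remaining edge of $\Gamma'$ is a *short block*. There are $7n/2$ blocks. Every vertex of $\Gamma'$ lies in exactly two blocks, and at most one of them is long. For a vertex $z$ of a block $B$, let $B_z$ denote the other block that contains $z$.

Let $J$ be the multigraph on the blocks in which each vertex of $\Gamma'$ gives an edge between its two blocks. It has maximum degree 3. A cycle of length $\ell$ in $J$ yields a closed trail of length at most $2\ell$ in $\Gamma'$. Hence $J$ has no cycle of length less than 5.

*The network.* For each block, create a path with eight links and nodes numbered 0 to 8, called its *cable*. For a short block, assign its two vertices to opposite ends of the cable. For a long block $p,v,q$, assign $p$ to one end, and assign both $v$ and $q$ to the other.

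For each vertex $z$ of $\Gamma'$, identify the two cable ends to which $z$ is assigned, and let $t_z$ be the transition between these two ends. We call the resulting nodes *junctions*. Since no two long blocks meet, a junction consists of two or three cable ends. Since $J$ has no parallel edges, these ends belong to different cables.

In each block $B$, exactly one edge $zz'$ has its endpoints assigned to opposite ends. We make the cables of $B_z$ and $B_{z'}$ *cross*, by identifying a node of one with a node of the other. For this we use nodes numbered 2, 4 or 6 that have not been used before. There are enough of them, because a block takes part in at most one crossing for each of its neighbors in $J$. The network has maximum degree 4, and every cable is a simple path.

*The demands.* Route two demands along each cable. For each vertex $z$ of $\Gamma'$, route one demand over the two links of $t_z$. Then $K=7n+4n=11n$. The set $T$ consists of the transitions along cables, each of weight 2, and the $4n$ transitions $t_z$, each of weight 1.

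*From independent sets to line systems.* Let $I$ be independent in $\Gamma'$. Let $A$ consist of all transitions along cables, together with $t_z$ for all $z\in I$. Two vertices assigned to the same cable end are adjacent, so $A$ is a configuration.

A cable is joined at both ends only if its block $B$ is a long block $p,v,q$ with $p,q\in I$. In that case $B_p$ and $B_q$ are short, so their cables are not joined at their other ends. Thus there is no closed loop, and every trail consists of at most three cables. The junctions in the interior of a trail are distinct, since there is either at most one or they are the two ends of one cable.

Blocks whose cables cross have a common neighbor in $J$. Consecutive cables of a trail therefore do not cross, because $J$ has no triangle. The cables of $B_p$ and $B_q$ do not cross either. Their only common neighbor in $J$ is $B$, and the crossing made for $B$ is between $B_p$ and $B_v\ne B_q$. So every trail is proper, and $A$ is feasible with $c(A)=4n-|I|$.

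*From line systems to independent sets.* Let $A\subseteq T$ be feasible. Call a cable *intact* if all transitions along it are in $A$. Let $I$ be the set of vertices $z$ such that $t_z\in A$ and both cables joined by $t_z$ are intact. A cable that is not intact causes at least two conversions, and its ends lie in at most two transitions of $A$. Hence $c(A)\ge4n-|I|$.

Suppose that $z,z'\in I$ are joined by an edge of a block $B$. If they are assigned to the same end of its cable, then $t_z$ and $t_{z'}$ conflict. Otherwise the intact cables of $B_z$, $B$ and $B_{z'}$ are joined consecutively. They then lie on a closed loop, or on a trail that has their crossing node twice in its interior. Each case contradicts feasibility, so $I$ is independent.

It follows that the optimal cost is $11n+4n-(\alpha+3n/2)=27n/2-\alpha$. Moreover, a solution of cost $C$ yields in polynomial time an independent set of $\Gamma$ of size at least $27n/2-C$. If $C$ is within a factor $1+\varepsilon_0$ of the optimum, this size is at least

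$$\alpha-\frac{27}{2}\,\varepsilon_0n\ \ge\ (1-54\varepsilon_0)\,\alpha.$$

Taking $\varepsilon_0=\xi/54$ completes the proof. □
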